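# Facets of the Cut Polyhedron Beyond Right-Hand Side 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conforti, Rinaldi and Wolsey characterized the facets of the cut polyhedron *cut*(G) with right-hand side at most 2. We extend their theorem in two directions. First, with no bound on the right-hand side, we give a combinatorial characterization of the facets in which no minimum cut separates the two end cycles of a subdivided prism. For graphs with no prism minor this gives a complete description of *cut*(G), whose positive right-hand sides are powers of 2 and can be arbitrarily large. Second, for every graph we characterize the facets with right-hand side 4. This criterion involves the rank of a sparse matrix, and we determine exactly which matrices occur.

**Keywords:** Cut polyhedron, minimum cut, facets, prism minor, 3-connected components, odd cycles

## 1 Introduction

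Throughout, $G=(V,E)$ is a simple connected graph with at least two nodes. For disjoint node sets $X$ and $Y$ we write $\delta(X,Y)$ for the set of edges joining them. The *cuts* of $G$ are the sets $\delta(S)=\delta(S,V\setminus S)$ with $\emptyset\ne S\ne V$. Adding the nonnegative orthant to the convex hull of their incidence vectors gives the *cut polyhedron* $cut(G)$. Its blocker is

$$syn(G)=\{x\in\mathbb R^E_+\mid x(D)\ge 1\text{ for every cut }D\}.$$

Apart from nonnegativity constraints, the facet-inducing inequalities of $cut(G)$ are the inequalities $ax\ge b$, $b>0$, for which $a/b$ is an extreme point of $syn(G)$. Only these facets are considered below. The *right-hand side* of a facet is the value of $b$ when $(a,b)$ is scaled to a vector of relatively prime integers. We denote by $G_a=(V,E_a)$ the support graph of $a$, weighted by $a$.

Conforti, Rinaldi and Wolsey [6] proved that the right-hand side is either 1 or even, and characterized the facets with $b\le2$. They asked how large $b$ can be for a given graph. It is at most 2 for series-parallel graphs [7], but is unbounded in general [3], and can be exponential in $|V|$ [12]. Alevras [1] classified the facets for small graphs and found classes with $b=4$. Conforti and Kaibel [5] described the analogous polyhedra for Steiner cuts with at most five terminals.

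The work closest to ours is that of Conforti, Fiorini and Pashkovich [4]. The *prism* consists of two disjoint triangles joined by a perfect matching, and the *pyramid* is $K_4$ with the three edges at one node subdivided. They showed that all facets of $cut(G)$ have $b\le 2$ if and only if neither graph is a minor of $G$, a result closely related to one of Fonlupt and Naddef [10]. So the theorem of [6] describes $cut(G)$ completely for exactly these graphs.

Call a cut $\delta(S)$ of $G_a$ *prismatic* if $G_a$ has a cycle inside $S$, a cycle inside $V\setminus S$, and three node-disjoint paths joining the two cycles. Such a cut has at least three edges, and it exhibits a prism minor.

In Section 2 we reduce the facet question to the 3-connected components of $G_a$. In Section 3 we characterize all facets for which no minimum cut of $G_a$ is prismatic. These include all facets with $b\le2$, and all facets of $cut(G)$ when $G$ has no prism minor, so the pyramid no longer has to be excluded. For graphs with no prism minor we also bound the right-hand side, and we answer the question of [6] exactly when every edge has been subdivided.

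In Section 4 we allow prismatic cuts and characterize the facets with $b=4$. Together with [6], this covers all facets with $b\le5$. We also show that the rank condition in this characterization can encode an arbitrary homogeneous system with integer coefficients. Facets with $b\ge6$ that have a prismatic minimum cut are not characterized here.

## 2 Decomposition of the support graph

### 2.1 Tight cuts

Fix $b>0$. A *network* is a loopless graph $H$, possibly with parallel edges, with positive real weights $w$ such that every cut has weight at least $b$. A node set $S$ and its cut are *tight* if $w(\delta(S))=b$. Let

$$Z(H)=\{z\in\mathbb R^{E(H)}\mid z(D)=0\text{ for every tight cut }D\}.$$

An edge set $K$ *determines* $H$ if the only vector of $Z(H)$ that vanishes on $K$ is zero. We use three standard facts.

a) An inequality $ax\ge b$ is facet-inducing if and only if $a\ge0$, $G_a$ is a network, and $Z(G_a)=\{0\}$ (see [6]).

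b) A tight set induces a connected subgraph, since otherwise its cut would have weight at least $2b$.

c) The blocks of a network $H$ are networks, and their tight cuts are the tight cuts of $H$. Hence $Z(H)$ is the product of the spaces of the blocks.

For every vector $y$ indexed by the edges of a graph with node set $W$, we have

$$y(\delta(X))+y(\delta(Y))=y(\delta(X\cup Y))+2y(\delta(X,Y))\tag{1}$$

when $X$ and $Y$ are disjoint, and

$$y(\delta(X))+y(\delta(Y))=y(\delta(X\setminus Y))+y(\delta(Y\setminus X))+2y(\delta(X\cap Y,\,W\setminus(X\cup Y)))\tag{2}$$

in general. Here $\delta(\emptyset)=\delta(W)=\emptyset$.

An edge is *heavy* if its weight is at least $b/2$, and *light* otherwise. A heavy edge is *private* if it lies in exactly one tight cut, and *shared* if it lies in two or more.

**Lemma 1** *Let $e$ be a shared edge of a network $H$. Then $w_e=b/2$, and $z_e=0$ for all $z\in Z(H)$. Moreover, for each tight cut $D$ containing $e$ there are disjoint tight sets $X,Y$ with $D\setminus\{e\}=\delta(X,Y)$.*

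*Proof.* Let $D=\delta(S)$ and $\delta(S')$ be distinct tight cuts containing $e$, with the same end of $e$ in $S$ and in $S'$. By (2),

$$w(\delta(S\setminus S'))+w(\delta(S'\setminus S))\le 2b-2w_e\le b.$$

Since $S\ne S'$, exactly one of the two differences is nonempty, and equality holds throughout. So that difference is tight, $w_e=b/2$, and $e$ is the only edge counted in the last term of (2). Applying (2) to $z$ gives $z_e=0$. After complementing both sets if necessary, $S\subset S'$, and then $D\setminus\{e\}=\delta(S,S'\setminus S)$. □

### 2.2 Splitting at two nodes

Let a positively weighted graph $H$ be the union of two connected edge-disjoint subgraphs $H_1,H_2$ with exactly two common nodes $u,v$. Let $\lambda_i$ be the minimum weight of a cut of $H_i$ separating $u$ from $v$. To *split* $H$ is to replace it by the two graphs $N_i=H_i+e_i$, where $e_i=uv$ is a new *virtual* edge of weight $\lambda_{3-i}$.

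**Lemma 2** *$H$ is a network if and only if $N_1$ and $N_2$ are. In that case, dropping the virtual coordinates is an isomorphism onto $Z(H)$ from the space of pairs $(z^1,z^2)\in Z(N_1)\times Z(N_2)$ that satisfy*

$$z^1_{e_1}+z^2_{e_2}=0\quad\text{if }\lambda_1+\lambda_2=b,\qquad\qquad z^1_{e_1}=z^2_{e_2}=0\quad\text{if }\lambda_1+\lambda_2>b.$$

*Proof.* The cuts of $H$ that do not separate $u$ from $v$ are the cuts of $N_1$ avoiding $e_1$, the cuts of $N_2$ avoiding $e_2$, and the unions of one of each. The remaining cuts of $H$, $N_1$ and $N_2$ are the sets $D_1\cup D_2$, $D_1\cup\{e_1\}$ and $D_2\cup\{e_2\}$, where $D_i$ is a cut of $H_i$ separating $u$ from $v$. In all three graphs their minimum weight is $\lambda_1+\lambda_2$. This proves the first claim, and also the second when $\lambda_1+\lambda_2>b$.

If $\lambda_1+\lambda_2=b$, the additional equations for $Z(H)$ are $z(D_1)+z(D_2)=0$ for all $D_1,D_2$ of minimum weight. They say that $z(D_i)$ has the same value $c_i$ for all minimum $D_i$, and that $c_1+c_2=0$. The additional equations for $Z(N_i)$ say that $z^i(D_i)$ is constant and equal to $-z^i_{e_i}$. The claim follows. □

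A *bond* is a graph with two nodes. The two virtual edges created by a split form a *link*.

**Theorem 1 ([13])** *Every 2-connected graph with at least three edges can be split repeatedly into cycles, bonds and simple 3-connected graphs, each with at least three edges, so that no link joins two cycles or two bonds. These graphs and the links between them form a tree.*

Suppose that $G_a$ is a network. Apply Theorem 1 to its blocks, and regard a bridge as a bond with one edge. We call the resulting graphs the *pieces* of $G_a$. The pieces and links form a forest. The edges of $G_a$ are called *real*.

For a virtual edge $e=uv$ of a piece, let $G_e$ be the subgraph formed by the real edges on the far side of its link. Replacing $G_e$ by a single edge, weighted with the minimum weight of a $(u,v)$-cut of $G_e$, preserves the minimum cut weights between the remaining nodes. So this is the weight $w_e$ that $e$ receives, in whatever order the splits are made. By Lemma 2, every piece is a network.

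A link $\{e,e'\}$ is *tight* if $w_e+w_{e'}=b$, and *slack* otherwise. In the piece of $e$, the lightest cut containing $e$ has weight $w_e+w_{e'}$. This gives the following.

**Observation 1** *A virtual edge lies in a tight cut of its piece if and only if its link is tight.*

An *orientation* directs each tight link towards one of its two pieces. An edge of a piece $P$ is then *given* if it is virtual and its link is either slack or directed towards $P$. All other edges of $P$, including the real ones, are *open*.

**Proposition 1** *Let $G_a$ be a network. Then $ax\ge b$ is facet-inducing if and only if there is an orientation in which every piece is determined by its given edges.*

*Proof.* By c) and Lemma 2, $Z(G_a)$ is isomorphic to the solution space of

$$z^P\in Z(P)\text{ for each piece }P,\qquad z_e+z_{e'}=0\text{ on tight links},\qquad z_e=z_{e'}=0\text{ on slack links}.$$

Suppose that an orientation as stated exists. Order the pieces so that all tight links point forward. Induction along this order gives $z^P=0$ for all $P$.

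For the converse we maintain a family $\mathcal P$ of pieces and edge sets $K_P$ such that the following system has only the zero solution: each $z^P$, $P\in\mathcal P$, lies in $Z(P)$ and vanishes on $K_P$, and $z_e+z_{e'}=0$ on the tight links between members of $\mathcal P$. Initially $\mathcal P$ contains all pieces, and $K_P$ consists of the edges of $P$ in slack links.

Choose $P\in\mathcal P$ with at most one tight link to the rest of $\mathcal P$. Let $Z'$ be the space of vectors of $Z(P)$ that vanish on $K_P$. If there is no such link, then $Z'=\{0\}$. Otherwise let the link be $\{e,e'\}$, with $e$ in $P$ and $e'$ in $P'$. A vector of $Z'$ with $z_e=0$ extends by zeros to a solution, so it is zero. There are two cases.

- If $Z'=\{0\}$, direct the link towards $P'$ and add $e'$ to $K_{P'}$.
- If $Z'\neq\{0\}$, then $z_e$ takes every real value on $Z'$. Direct the link towards $P$ and add $e$ to $K_P$.

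In all cases $K_P$ now determines $P$. Remove $P$ from $\mathcal P$. Every solution of the new system extends to a solution of the old one, and so is zero. When $\mathcal P$ is empty we have the required orientation. □

## 3 Facets without prismatic minimum cuts

### 3.1 The characterization

We now replace the algebraic condition in Proposition 1 by a combinatorial one. Within a piece, the words tight, private and shared refer to the cuts of that piece. A *tight tree* is a tight set that induces a tree, possibly a single node.

**Lemma 3** *In a 3-connected piece:*

*(i) a tight cut contains at most one heavy edge;*

*(ii) every edge with both ends in a tight tree is heavy;*

*(iii) any two tight trees are disjoint or nested.*

*Proof.* Every cut has at least three edges, which gives (i). An edge inside a tight tree divides it into two sets $X,Y$ joined by that edge alone, so (1) gives (ii).

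For (iii), let $X,Y$ be tight trees with $X\cap Y$, $X\setminus Y$ and $Y\setminus X$ nonempty. By (2), both differences are tight, and no edge joins $X\cap Y$ to a node outside $X\cup Y$. The edges between $X\cap Y$ and $X\setminus Y$ are heavy by (ii) and lie in the tight cut $\delta(X\setminus Y)$. By (i) there is at most one of them. The same holds for $Y\setminus X$. Thus the cut $\delta(X\cap Y)$ has at most two edges, a contradiction. □

The next proof uses the classical passage from two disjoint cycles to a prism [8], which also appears in [4].

**Lemma 4** *If no tight cut of the network $G_a$ is prismatic, then every tight cut of a 3-connected piece is the cut of a tight tree.*

*Proof.* Suppose that neither side of a tight cut $\delta(S)$ of the piece $P$ induces a tree. By b), both sides contain cycles. As $P$ is simple and 3-connected, Menger's theorem gives three node-disjoint paths joining these cycles.

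Replace each virtual edge $e$ of $P$ by $G_e$. If $e\notin\delta(S)$, put all of $G_e$ on the side of the ends of $e$. If $e\in\delta(S)$, divide $G_e$ along a minimum cut separating these ends. This gives a tight cut of a block, hence of $G_a$. Replacing the virtual edges in the two cycles and three paths by paths in the graphs $G_e$ shows that this cut is prismatic. □

Let $P$ be a 3-connected piece whose edges are divided into given and open ones. A tight tree is *active* if its cut contains no open private edge. We define a graph $Q(P)$ whose nodes are the active tight trees and one extra node $\infty$. Map each node of $P$ to the smallest active tight tree containing it, or to $\infty$ if there is none. Each open light edge of $P$ becomes an edge of $Q(P)$ between the images of its ends. By Lemma 3 the map is well defined, and loops can occur only at $\infty$. In $Q(P)$, loops and pairs of parallel edges count as cycles.

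A piece $P$ is *settled* if it meets the condition for its type.

- **Bond.** Either no edge is open, or exactly one edge is open and the total weight is $b$.
- **Cycle.** Form a graph on the edges of $P$ by joining $e$ and $f$ when $w_e+w_f=b$. Every component of this graph contains a given edge of $P$ or a triangle.
- **3-connected graph.** Every open heavy edge lies in a tight cut. In $Q(P)$, the component of $\infty$ is a tree, and every other component either is a tree or has exactly one cycle, which is odd.

**Theorem 2** *Let $a\ge0$, let $b>0$ be the minimum weight of a cut of $G_a$, and suppose that no minimum cut of $G_a$ is prismatic. Then $ax\ge b$ is facet-inducing for cut(G) if and only if there is an orientation in which every piece of $G_a$ is settled.*

*Proof.* By Proposition 1, it suffices to show that a piece $P$ is determined by its given edges if and only if it is settled. This is immediate for a bond, which has a single cut.

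For a cycle, the equations are $z_e+z_f=0$ for the adjacent pairs of the auxiliary graph. They force $z=0$ on a component exactly when it contains a given edge or is not bipartite. Any two weights of $P$ add up to at least $b$. So, apart from isolated nodes, the auxiliary graph is a star centered at the unique light edge, or a complete graph on the edges of weight $b/2$. A component is therefore nonbipartite exactly when it contains a triangle.

Let $P$ be 3-connected. Set $z$ to zero on the given edges and, by Lemma 1, on the shared edges. An open heavy edge in no tight cut is unconstrained, so there must be none. An open private edge occurs in exactly one equation, and by Lemma 3(i) no two of them occur in the same equation. We may therefore discard these edges together with their equations.

By Lemma 4, the remaining equations are those of the active tight trees. Their unknowns are indexed by the set $L$ of open light edges. By Lemma 3(ii), the equation of an active tight tree $S$ reads

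$$\sum_{v\in S}z(\delta(v)\cap L)=0.$$

Subtract from it the equations of the maximal active tight trees properly contained in $S$, which are disjoint by Lemma 3(iii). This triangular transformation gives the equivalent system

$$z(\delta_{Q(P)}(S))=0\qquad\text{for every node }S\ne\infty\text{ of }Q(P).\tag{3}$$

If the condition on $Q(P)$ fails, then some component has more edges than equations, or has an even cycle. In either case (3) has a nonzero solution. If the condition holds, repeatedly remove a leaf other than $\infty$, whose equation determines its edge. The edges that remain form disjoint odd cycles. On an odd cycle, twice the value of any edge is an alternating sum of the equations. Hence $z=0$. □

The last step is the familiar argument for fractional matchings [2]. Odd cycles also underlie the critical extreme points of Fonlupt and Mahjoub [9] for the 2-edge-connected subgraph relaxation.

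No search over orientations is needed to apply Theorem 2. The proof of Proposition 1 finds one greedily, and its test $Z'=\{0\}$ asks whether a piece is settled when $K_P$ is its set of given edges.

**Corollary 1** *If $G$ has no prism minor, then cut(G) is described by $x\ge0$ and the inequalities $ax\ge b$ for which $G_a$ is a network with an orientation that settles every piece. Each of the latter induces a facet.*

**Remark 1** Theorem 5 of [6] is the case in which $b=2$, bridges have weight 2, and all other edges of $G_a$ have weight 1. All weights are then integers, so only bridges and cycle pieces have tight cuts. As no two cycles are linked, every link is slack by Observation 1. Theorem 2 thus requires each edge that is not a bridge to lie in a cycle piece with at least three real edges. Equivalently, it must belong to a set of at least three edges any two of which form a cut, which is the condition of [6].

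### 3.2 The largest right-hand side

**Proposition 2** *Let $ax\ge b$, with relatively prime integer entries, induce a facet with no prismatic minimum cut. Fix an orientation as in Theorem 2, and let $k$ be the largest number of 3-connected pieces on a directed path. Then $b$ divides $2^{k+1}$.*

*Proof.* Let $\Lambda_j$ be the set of integer multiples of $b/2^{j+1}$. Let $k(P)$ be the largest number of 3-connected pieces on a directed path ending at $P$, with $P$ itself included. We show, by induction along the orientation, that the open edges of $P$ have weights in $\Lambda_{k(P)}$.

Put $j=k(P)-1$ if $P$ is 3-connected, and $j=k(P)$ otherwise. Then $b/2\in\Lambda_j$. By Observation 1, a given edge $e$ in a tight cut of $P$ belongs to a tight link $\{e,e'\}$ directed towards $P$. The edge $e'$ is open in its piece, so $w_e=b-w_{e'}\in\Lambda_j$.

For a bond the claim follows at once. For a cycle, each open edge is reached by steps $w\mapsto b-w$ from a given edge in a tight cut or from an edge of weight $b/2$.

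If $P$ is 3-connected, the weights of the open light edges satisfy (3) with the zeros replaced by elements of $\Lambda_j$. Solving as in the proof of Theorem 2 shows that they lie in $\Lambda_{j+1}$. A shared edge has weight $b/2$. An open private edge has weight $b$ minus the weights of the light edges in its tight cut, and these are in $\Lambda_{j+1}$. This completes the induction.

Thus $b$ divides $2^{k+1}a_e$ for every $e$. As the entries of $(a,b)$ are relatively prime, $b$ divides $2^{k+1}$. □

For lower bounds we use a form of the minor-monotonicity in [4].

**Lemma 5** *Let a network $H$ with $Z(H)=\{0\}$ be a minor of $G$. Then syn(G) has an extreme point that agrees with $w/b$ on $E(H)$.*

*Proof.* Partition $V$ into connected sets representing the nodes of $H$. Consider the face of $syn(G)$ on which the edges between these sets that are not in $H$ vanish, and on which the cuts arising from tight cuts of $H$ have value 1. It is nonempty: use $w/b$ on $E(H)$ and 1 on the edges inside the sets. Since $Z(H)=\{0\}$, all its points agree with $w/b$ on $E(H)$. Take one of its extreme points. □

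Take disjoint copies $R_1,\dots,R_d$ of $K_4$, with two distinct edges $e_i,f_i$ in $R_i$. For each $i<d$, identify the ends of $f_i$ with those of $e_{i+1}$ and delete both edges. We call the result a *chain of length $d$*. Let $\ell(G)$ be the largest length of a chain that is a minor of $G$, with $\ell(G)=0$ if there is none.

**Theorem 3** *Suppose that $G$ contains a cycle, and let $G'$ arise from $G$ by subdividing every edge at least once.*

*(i) If $G$ has no prism minor, then the right-hand side of every facet of cut(G) and of cut(G′) divides $2^{\ell(G)+1}$. Some facet of cut(G′) has right-hand side exactly $2^{\ell(G)+1}$.*

*(ii) If $G$ has a prism minor, then some facet of cut(G′) has right-hand side divisible by 6.*

*Proof.* Chains and the prism are simple and have minimum degree at least 3. So they are minors of $G'$ exactly when they are minors of $G$.

*The upper bound.* Any two edges $e,f$ of a simple 3-connected graph $P$ lie in a $K_4$ minor. Indeed, write $e=qp$ with $q$ not on $f$. The 2-connected graph $P-q$ has a cycle through $p$ and $f$. There are three paths from $q$ to this cycle that meet only in $q$. Replace one of them by $e$, choosing the one that ends at $p$ if there is one. This gives a subdivision of $K_4$ in which $e$ and $f$ lie on different branches.

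Now consider a path of pieces of $G_a$ that contains $k\geq1$ 3-connected pieces, including its ends. Each virtual edge $e$ of these pieces whose link is off the path can be made real by reducing $G_e$ to one edge. In each cycle or bond on the path, contract or delete, respectively, all edges except the two in links of the path. Reduce each 3-connected piece to a $K_4$ that retains its edges in links of the path. The result is a chain of length $k$. So $k\le\ell(G)$, and Proposition 2 applies.

*The lower bound.* We work with networks for $b=2$. For $0<y<2$, give the complete graph on $q,p,u,v$ the weights

$$w_{qp}=y,\qquad w_{qu}=w_{qv}=1,\qquad w_{pu}=w_{pv}=1-y/2,\qquad w_{uv}=y/2.$$

The nodes $p,u,v$ are tight, and the other cuts have weight $2+y$ or $4-y$. Replace each of $qu$ and $qv$ by a path of two edges of weight 1, and call the resulting network $R(y)$. It is a one-parameter version of the weighting of the pyramid in [4].

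If $s$ is the middle node of the path from $q$ to $u$, then $\{s\}$, $\{u\}$ and $\{s,u\}$ are tight, and likewise for $v$. So the four path edges are shared. By Lemma 1 and the equations at $p,u,v$, the edge $qp$ determines $R(y)$.

Fix a chain of length $d=\ell(G)$ that is a minor of $G$, if $d\ge1$. We construct networks $F_0,\dots,F_d$ with $Z(F_i)=\{0\}$, in which an edge $f_i$ has a weight in $(0,1]$ that is an odd multiple of $2^{-i}$. Let $F_0$ be a triangle with unit weights, and let $f_0$ be one of its edges.

Given $F_{i-1}$, put $y=2-w_{f_{i-1}}$. Label $R_i$ so that $e_i=qp$ and $q$ is not on $f_i$, and turn it into $R(y)$. Obtain $F_i$ by identifying the ends of $f_{i-1}$ and $e_i$, as in the chain when $i>1$, and deleting both edges. Each of the two edges lies in a tight cut, and their weights add up to 2. Hence splitting $F_i$ at these two nodes returns $F_{i-1}$ and $R(y)$, joined by a tight link. By Lemma 2, $F_i$ is a network with $Z(F_i)=\{0\}$. The edge $f_i$ lies in the triangle $puv$, so its weight is $y/2$ or $1-y/2$, an odd multiple of $2^{-i}$.

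The graph $F_d$ is the chain with some edges subdivided once, or a triangle if $d=0$. So it is a minor of $G'$. By Lemma 5, $syn(G')$ has an extreme point with a coordinate of denominator $2^{d+1}$. Together with the upper bound, this proves (i).

*The prism.* In $R(2/3)$, all three edges at $p$ have weight $2/3$. Take two copies, the second with primed labels, and delete $p$ and $p'$. Add the edges $qu'$, $uq'$ and $vv'$, each of weight $2/3$. This gives a prism with four edges subdivided once, which is a minor of $G'$ in case (ii).

Let $X$ be the node set of the first copy, so that $w(\delta(X))=2$. Contracting either side of $\delta(X)$ gives $R(2/3)$, so every cut that does not cross $\delta(X)$ has weight at least 2. For a crossing cut, submodularity gives

$$w(\delta(S))\ge w(\delta(S\cap X))+w(\delta(S\cup X))-2\ge2.$$

So we have a network $H$. Let $z\in Z(H)$. It vanishes on the eight path edges, which are shared. The equations at $u,v,u',v'$ give

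$$z_{uq'}=z_{vv'}=z_{qu'}=-z_{uv}=-z_{u'v'},$$

and then $z(\delta(X))=0$ gives $z=0$. Since $w_{uv}/2=1/6$, Lemma 5 proves (ii). □

A 3-connected minor of a graph is a minor of one of its pieces, so chains have no prism minor. The right-hand sides in Corollary 1 are therefore unbounded.

## 4 Facets with right-hand side 4

In this section $G$ is arbitrary, $a$ is a nonnegative integer vector, and the minimum weight of a cut of $G_a$ is $b=4$. The words tight, private and shared now refer to $G_a$ itself. The light edges are those of weight 1.

Two light edges $e,f$ form a *couple* if $\{e,f\}=\delta(X,Y)$ for disjoint tight sets $X,Y$. By (1), $X\cup Y$ is then tight, and $z_e+z_f=0$ for all $z\in Z(G_a)$.

Consider the graph on the light edges in which couples are adjacent. We call its components *classes*. A class is *even* if it is bipartite, and *odd* otherwise. On each even class fix signs $\sigma_e=\pm1$ that are opposite on every couple.

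The matrix $M(a)$ has a column for each even class $C$, and a row for each minimum cut $D$ with four edges. The corresponding entry is $\sigma(D\cap C)$. Zero rows are deleted.

**Theorem 4** *The inequality $ax\ge4$ is facet-inducing for cut(G) if and only if*

*(i) every heavy edge lies in a minimum cut, and no minimum cut consists of two private edges, and*

*(ii) the columns of $M(a)$ are linearly independent.*

*In particular, if no minimum cut has four edges, then it is facet-inducing if and only if (i) holds and every class is odd.*

*Proof.* If (i) fails, then $Z(G_a)$ contains a unit vector or a difference of two unit vectors. Assume (i). We show that $Z(G_a)$ is isomorphic to the kernel of $M(a)$.

A vector $z\in Z(G_a)$ vanishes on the shared edges and on the odd classes. On each even class $C$ it equals $t_C\sigma$ for some number $t_C$. The equations of the cuts with four edges give $M(a)t=0$.

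Conversely, let $M(a)t=0$, and define $z$ on the light and shared edges in this way. By Lemma 1, a minimum cut with no private edge consists of two shared edges, or of a shared edge and a couple, or of four light edges. In each case its equation holds. By (i), every other minimum cut contains exactly one private edge, and that edge occurs in no other equation. So $z$ extends uniquely to a vector of $Z(G_a)$. □

The right-hand sides 3 and 5 do not occur [6, Theorem 2], so all facets with $b\le5$ are now characterized. By a theorem of Jain [11], every extreme point of $syn(G)$ has a coordinate at least $1/2$. Hence these facets include all those with coefficients in $\{0,1,2\}$.

In every row of $M(a)$, the absolute values of the entries add up to at most 4. There is no other restriction.

**Theorem 5** *Let $M$ be an $m\times n$ integer matrix in which each row has sum of absolute values between 1 and 4. There is a simple graph $G_a$ with $O(m+n)$ nodes, weights in $\{1,2\}$ and minimum cut weight 4, such that condition (i) of Theorem 4 holds and $M(a)=M$ for a suitable ordering and choice of signs.*

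*Proof.* Write each row as a sum of at most four terms, each a signed unit vector. Add positive terms in a dummy column 0 until every row has exactly four terms. The graph consists of a root $r$ and of disjoint *parts* of three kinds.

- A *square* has nodes $u,v,u',v'$, edges $uv,u'v'$ of weight 2, and edges $uu',vv'$ of weight 1. Each of its nodes has one further edge of weight 1, its *port*. The ports at $u,u'$ and the edge $vv'$ are positive. The ports at $v,v'$ and the edge $uu'$ are negative.
- A *connector* has nodes $s,s'$, edges $ss',s'r$ of weight 2, and two edges of weight 1 at $s$.
- A *row node* has four edges of weight 1.

For each column $j=0,\dots,n$, take a sequence of squares, one for each term in that column and two spare ones. Join a positive port of each square to a negative port of the next through a connector. This means that the two ports are the light edges of the connector. Each square still has an unused port of each sign. In column 0, join positive ports of the two spare squares through one more connector.

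For each row take a row node. For each of its terms, join it through a connector to a port of that term's square, choosing the port of sign opposite to the term. The edge at the row node receives the sign of the term. All unused ports end at $r$. In this way every light edge belongs to one column and has a sign.

We first find the minimum cuts. Every part has a cut of weight 4, and every nonempty subset of a part has a cut of weight at least 4. Equality holds just for the whole part, its single nodes, and the sets $\{u,v\}$ and $\{u',v'\}$ of a square.

Let $U$ be a union of $p$ connectors and $q$ other parts, with $p+q\ge2$. Every edge between parts has weight 1 and joins a connector to a part of another kind. The two light edges of a connector go to different parts. Therefore

$$a(\delta(U))\ge4p+4q-2p\min\{q,2\}>4.$$

Now let $S$ be a nonempty set avoiding $r$, and let $B$ be a part that meets $S$. By submodularity,

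$$a(\delta(S\cup B))\le a(\delta(S))+4-a(\delta(S\cap B))\le a(\delta(S)).$$

Adding in turn all parts that meet $S$ shows that $a(\delta(S))>4$ unless $S$ lies in one part. So the minimum cut weight is 4, and the tight sets avoiding $r$ are those listed above. In particular every heavy edge is shared, and (i) holds.

Next we find the couples. If $\delta(X,Y)$ is a couple, then $X$, $Y$ and $V\setminus(X\cup Y)$ are tight. Two of these sets avoid $r$, and their union is tight, so they lie in a single part. The couples are therefore:

- the two light edges of a connector;
- the two light edges at a node of a square;
- in a square, the pair $\{uu',vv'\}$, the ports at $u,v$, and the ports at $u',v'$.

Thus the classes are exactly the columns $0,\dots,n$. Every couple has opposite signs, except at the extra connector of column 0, and that class is connected without this couple. So class 0 is odd and the others are even. The minimum cuts with four edges that come from squares give zero rows. The cuts of the row nodes give the rows of $M$. □

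**Remark 2** Any homogeneous system with integer coefficients can be rewritten in polynomial time with equations of the forms $t=t'\pm t''$ and $t=0$, by introducing variables for doublings and partial sums. The dimension of the solution space does not change. By Theorems 4 and 5, any criterion for the facets with $b=4$ must therefore decide whether an arbitrary integer matrix has independent columns.

Theorem 3 gives the exact largest right-hand side only after subdivision. The bound need not be attained by $G$ itself: $\ell(K_4)=1$, but all facets of $cut(K_4)$ have $b\le 2$ by [4]. This leaves the following case of the question of [6].

> *For a graph $G$ with no prism minor, which power of 2 is the largest right-hand side of a facet of cut(G), and can it be computed in polynomial time?*
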